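# The Exact Regret Exponent for Estimating Arbitrarily Dispersed Normal Means

Claude

*Autonomous unpublished manuscript*

This article treats the estimation of $n$ normal means, with unit variances and squared error loss, when nothing is assumed about the size or spread of the means. The benchmark is the best local rule. Such a rule is chosen with knowledge of the means, and it corrects each observation by using the relative positions of the other observations within distance $L$. For every fixed $L\ge1$, the minimax regret per coordinate is shown to be $\exp\{-(1+o(1))\sqrt{2\log n\log\log n}\}$. The exponent is also found exactly when $L$ grows more slowly than $(\log n)^{1/4}$. It changes to $\{3\pi\log n/(2L)\}^{2/3}$ when $L$ grows faster than $(\log n)^{1/4}$ but more slowly than $\log n/(\log\log n)^{3/2}$. The same exponents hold when the means are sampled from an arbitrary unknown distribution. One estimator, which does not depend on $L$, attains all of them. It is defined by a finite search, and no claim is made about its computational efficiency.

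KEY WORDS: Compound decisions; Dirichlet process; Empirical Bayes; Minimax regret; Nonintersecting Brownian bridges.

## 1. INTRODUCTION

Let $Y_i=x_i+Z_i$, $i=1,\ldots,n$, where the $Z_i$ are independent standard normal variables. The means $x_i$ are either unknown constants or a sample from an unknown distribution $G$. This article asks how well an estimator can learn the structure of the means when they may be spread over a range of any length.

The question comes from Escobar (1994), who compared a Dirichlet process estimator with the straight estimator $Y_i$, the James–Stein estimator, and the nonparametric maximum likelihood estimator. In his simulations nonparametric maximum likelihood did well on clumped data. On dispersed data its risk was 10% to 23% above that of the straight estimator. He placed a prior on the parameters of the Dirichlet process so that the data could decide how much to borrow from nearby observations. The aim was one procedure for both situations.

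Later theory covers the clumped situation well. Following Robbins (1951, 1956), an estimator is compared with the best rule of the form $t(Y_i)$. Under tail or moment conditions this rule can be nearly matched by kernel methods (Brown and Greenshtein 2009; Zhang 1997) and by maximum likelihood (Jiang and Zhang 2009). For bounded means it can be nearly matched by the Dirichlet process (Ignatiadis and Kankanala 2026). For compactly supported $G$, the minimax regret is of order $n^{-1}(\log n/\log\log n)^2$ (Chen and Wu 2026; Polyanskiy and Wu 2021). These bounds give no information when the means occupy a range of order $n$. Without some restriction the benchmark itself is unattainable, because it has risk near 0 for widely separated means while the minimax risk is 1.

Dispersed means can still have structure that is worth learning. They may come in small clusters, or repel each other, or repeat a pattern. A rule that uses such structure looks at the observations near $Y_i$, as the Dirichlet process estimator does. We therefore take as the benchmark the best rule based on the relative positions of the observations within distance $L$ of $Y_i$.

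Sliding windows over the *index* $i$ are used in the extended compound problem of Gilliland and Hannan (1969) and in universal denoising (Weissman et al. 2005). Here the window is in the sample space, and it may contain any number of observations. The closest assumption-free results concern discrete distributions on large alphabets (Han, Niles-Weed, Shen, and Wu 2025; Orlitsky and Suresh 2015), where the regret decays as a power of $n$. For normal means it turns out to decay more slowly than every power, and we determine the exponent together with its constant.

Section 2 defines the regret and the estimator. Section 3 states the main theorem and the three results on which it rests. Section 4 compares the estimator with classical ones, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. THE ESTIMATOR

### 2.1 Local Rules

Write $\ell=\log n$, and let $\phi$ be the standard normal density. The *window* of observation $i$ is the multiset
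$$W_i=\{Y_j-Y_i:\ j\ne i,\ |Y_j-Y_i|\le L\}.$$
A *local rule* estimates $x_i$ by $Y_i-g(W_i)$, where $g$ is any measurable function. Let $R(\mathbf x,\delta)=n^{-1}E\|\delta(\mathbf Y)-\mathbf x\|^2$, and let $R_L(\mathbf x)$ be the smallest risk of a local rule at $\mathbf x$. The minimax regret is
$$\rho(n,L)=\inf_\delta\ \sup_{\mathbf x\in\mathbb R^n}\{R(\mathbf x,\delta)-R_L(\mathbf x)\},$$
where $\delta$ ranges over all estimators.

For means $\mathbf X$ sampled from $G$, define $R(G,\delta)$ and $R_L(G)$ in the same way. Let $\rho_{EB}(n,L)$ be the corresponding minimax regret over all $G$. Because $ER_L(\mathbf X)\le R_L(G)$, we have $\rho_{EB}\le\rho$.

### 2.2 Construction

The estimator is defined for large $n$ in three steps. Put
$$M_0=\lfloor\exp(\ell^{2/3})\rfloor,\qquad n_0=\lfloor n/M_0^8\rfloor,\qquad N_i=\#\{j\ne i:|Y_j-Y_i|\le2\ell\}.$$

*Step 1: a correction for crowded observations.* For $r=0,1$, let $k_r$ vanish outside $[-1/(2\ell),1/(2\ell)]$. On that interval let it be the polynomial of degree at most $\lceil3\ell\rceil$ such that $\int k_rq=q^{(r)}(0)$ for every polynomial $q$ of at most that degree. Put $\hat\lambda_{ri}=\sum_{j\ne i}k_r(Y_j-Y_i)$. Let $\hat s_i$ be $-\hat\lambda_{1i}/\hat\lambda_{0i}$ truncated to $[-\ell,\ell]$, with $\hat s_i=0$ if $\hat\lambda_{0i}\le0$.

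*Step 2: candidates for the other observations.* For a finite multiset $\xi$ of real numbers, add independent standard normal errors to its points and retain the results that lie in $[-L,L]$. Call the law of this window $P_\xi$. Let $p_\xi$ be its density with respect to the law $\mu$ of the unit-rate Poisson process on $[-L,L]$. Let $\mathcal G_L$ consist of the functions
$$g=\sum_{k=1}^{n_0}\zeta_kp_{\xi_k}\Big/\sum_{k=1}^{n_0}p_{\xi_k},\qquad 0/0=0. \tag{1}$$
Here each $\xi_k$ has at most $M_0$ points, and these points and the $\zeta_k$ lie in $M_0^{-5}\mathbb Z\cap[-\ell,\ell]$.

A *candidate* $F$ is specified by positive integers $L\le\ell/2$ and $M\le M_0$ and a function $g\in\mathcal G_L$. Its correction is $F_i=g(W_i)$ if $N_i<M$, and $F_i=\hat s_i$ otherwise. The logarithm of the number of candidates is $O(n_0M_0^2)$.

*Step 3: selection.* Put $\bar F_i=F_i1\{N_i<M_0\}$ and $t=1/M_0$, and let $e_i$ be the $i$th unit vector. Let $\hat F$ be the first candidate, in a fixed order, that minimizes
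$$\mathcal S(F)=\frac1n\sum_{i=1}^n\Big\{\bar F_i(\mathbf Y)^2-2\,\frac{\bar F_i(\mathbf Y+te_i)-\bar F_i(\mathbf Y)}t\Big\}. \tag{2}$$
The estimator is $\hat X_i=Y_i-\hat F_i$.

Criterion (2) is a finite-difference form of the risk estimate of Stein (1981). Finite differences were used for this purpose by Ramani, Blu, and Unser (2008).

## 3. THE REGRET EXPONENT

### 3.1 The Main Result

Let $L=L_n\ge1$. Two cases are considered.

(a) $L=o(\ell^{1/4})$. Put $b=\log(\ell^{1/4}/L)$ and $\psi=\sqrt{8b\ell}$.

(b) $L/\ell^{1/4}\to\infty$ and $L=o\{\ell/(\log\ell)^{3/2}\}$. Put $\psi=\{3\pi\ell/(2L)\}^{2/3}$.

**Theorem 1.** In either case, as $n\to\infty$, each of
$$\rho_{EB}(n,L),\qquad\rho(n,L),\qquad\sup_{\mathbf x\in\mathbb R^n}\{R(\mathbf x,\hat{\mathbf X})-R_L(\mathbf x)\}$$
equals $\exp\{-(1+o(1))\psi\}$. For fixed $L$, $\psi\sim\sqrt{2\log n\log\log n}$.

The exponent has a simple explanation. Suppose that there are $M=e^u$ observations per unit length. An estimator that learns each part of the line separately has regret about $1/M$. It can do better by pooling parts of the line whose windows look alike. The number of distinguishable windows is about $e^{\Phi(u)}$, where
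$$\Phi(u)=\frac{u^2}{8b}\ \text{ in case (a)},\qquad\Phi(u)=\frac{2L}{3\pi}u^{3/2}\ \text{ in case (b)}.$$
Pooling is possible when $\Phi(u)<\log n$. When $\Phi(u)>\log n$, every part of the line can have its own signature, which the best local rule recognizes. The exponent $\psi$ solves $\Phi(\psi)=\log n$. The next three theorems make this argument precise.

### 3.2 Crowded Observations

Let $I$ be uniform on $\{1,\ldots,n\}$ and independent of $\mathbf Y$. Let $Z^*$ be the conditional mean of $Z_I$ given $Y_I$ and the multiset of the other observations. This is the best permutation-equivariant correction for known $\mathbf x$.

**Theorem 2.** There is an absolute constant $C$ such that, for all large $n$, every $\mathbf x$, and every Borel set $S$ of length $|S|$,
$$E\{(\hat s_I-Z^*)^2;\ Y_I\in S\}\le\ell^C(|S|+1)/n.$$

Greenshtein and Ritov (2009) and Liang and Han (2025) compared $Z^*$ with the best rule based on $Y_I$ alone, under conditions on the whole vector $\mathbf x$. Theorem 2 is a version that holds on any part of the line, with an unspecified power of $\log n$. Its proof adapts the "clones" argument of Feldman, McMillan, and Talwar (2021).

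### 3.3 The Information in a Window

**Theorem 3.** Assume (a) or (b), and fix $0<a<1$. Put $M=\lfloor e^{a\psi}\rfloor$, $u=\log M$, and $R=L+3\sqrt u$. There are a constant $c>0$ and, for all large $n$, a probability measure $Q$ such that
$$P_\xi\{dP_\xi/dQ>n^{1-c}\}\le n^{-c}$$
for every multiset $\xi$ of at most $M$ points in $[-R,R]$.

The difficulty is that the points of $\xi$ may be placed very unevenly. The proof shows that this cannot increase the leading term of the information. It does so by writing a determinant as the probability that Brownian bridges do not meet.

### 3.4 The Lower Bound

**Theorem 4.** Assume (a) or (b), and fix $a>1$. For all large $n$, $\rho_{EB}(n,L)\ge e^{-a\psi}$.

The proof combines a random signature with the hypercube method of Assouad (1983).

## 4. COMPARISON WITH CLASSICAL ESTIMATORS

The straight estimator is a local rule. Hence the risk of $\hat{\mathbf X}$ is at most $1+o(1)$, uniformly over $\mathbb R^n$.

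Suppose next that the means lie in an interval of length $\log n$. Outside an event of probability $O(n^{-10})$, every $N_i$ equals $n-1$, so that $\hat X_i=Y_i-\hat s_i$. Theorem 2 then bounds the regret against the best permutation-equivariant rule by $(\log n)^C/n$. In this classical setting, the protection against dispersed data costs at most logarithmic factors.

For dispersed data the gain can be large. Let $n\ge4$ be even, and put the means in pairs at $jD\pm\Delta$, $j=1,\ldots,n/2$, with $D\ge20\Delta$. Take $L=4\Delta$. Consider the local rule that uses $Y_i+w/2-\Delta\,\mathrm{sign}(w)$ when the window is a single point $w$, and uses $Y_i$ otherwise. Its risk tends to $1/2$ as $\Delta\to\infty$, uniformly in $n$ and $D$. By Theorem 1, for a large fixed $\Delta$, the risk of $\hat{\mathbf X}$ is eventually at most a number close to $1/2$, whatever the value of $D$.

Now let $D\to\infty$ with $n$ and $\Delta$ fixed. The risk of the James–Stein estimator tends to 1. Escobar's estimator has precision at most $n^2$ and a base measure that is uniform on a slight enlargement of the range of the data. Each additional cluster therefore multiplies the posterior weight of a partition by $O(1/D)$, while joining different pairs costs a factor $e^{-cD^2}$. In the limit the two members of a pair receive the same estimate. By Fatou's lemma, the limiting risk is at least $\Delta^2$.

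## 5. CONCLUSION

The minimax regret against local rules has been found, with the exact constant in the exponent, in cases (a) and (b) and without conditions on the means. The exponent is determined by the density of observations at which a window carries $\log n$ units of information.

When $L$ is of the exact order $(\log n)^{1/4}$, Theorem 1 and the monotonicity of $\rho$ in $L$ show that $\log(1/\rho)$ is of order $\sqrt{\log n}$. The constant in this transitional case is not determined here, and windows longer than those in case (b) are not treated. It also remains open whether the exponent can be attained by a practical algorithm, or by the posterior mean under a natural hierarchical prior.

## APPENDIX: PROOFS

Throughout, $n$ is large, and *negligible* means $O(n^{-10})$. The positive constants $C$ and $c$ may change from line to line. They may depend on the fixed numbers $a,\tau,\delta$ introduced below, but not on $n$, $L$, or $\mathbf x$.

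In both cases (a) and (b), $\log\ell=o(\psi)$, $\psi=o(\ell^{2/3})$, and $L=o(\ell)$. If $u\sim a\psi$, then
$$\begin{aligned}&\Phi(u)\sim a^2\ell\quad\text{and}\quad\log(\sqrt u/L)\sim b\to\infty&&\text{in case (a)},\\&\Phi(u)\sim a^{3/2}\ell\quad\text{and}\quad\sqrt u=o(L)&&\text{in case (b)}.\end{aligned}\tag{A.1}$$

### A.1 Proof of Theorem 2

Let $\lambda(y)=\sum_j\phi(y-x_j)$. Then $Y_I$ has density $\lambda/n$. Given $Y_I=y$, the index $I$ has probabilities $w_j=\phi(y-x_j)/\lambda(y)$, and $Z_I$ has mean $s(y)=-\lambda'(y)/\lambda(y)$.

The event $\{Y_I\in S,\ \lambda(Y_I)\le1\}$ has probability at most $|S|/n$. Because $|\hat s_I|\le\ell$, it contributes at most $4\ell^2|S|/n$ plus a negligible term.

Now fix $y$ with $1<\lambda(y)\le n$, and condition on $Y_I=y$. Call $j$ *near* if $|y-x_j|\le\ell$. The other indices make a negligible contribution to $\sum w_j\{1+(y-x_j)^2\}$. It suffices to bound the conditional mean squares of $Z^*-s(y)$ and $\hat s_I-s(y)$ by $\ell^C/\lambda(y)$, and then to integrate against $\lambda(y)\,dy/n$.

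*Part A. The bound for $Z^*-s(y)$.*

Let $\beta_j$ be $y-x_j$ truncated to $[-\ell,\ell]$. Replacing $Z_I$ by $\beta_I$ has a negligible effect. Let $P_j$ be the law of the multiset $\{Y_k:k\ne j\}$, and let $d$ denote Hellinger distance. Let $f$ be the conditional mean of $\beta_I-E\beta_I$ given the multiset of the other observations. Then
$$Ef^2=\tfrac12\sum_{j,k}w_jw_k(\beta_j-\beta_k)(P_jf-P_kf).$$
Also $|P_jf-P_kf|\le d(P_j,P_k)(2P_jf^2+2P_kf^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$Ef^2\le4\ell^2\sum_{j,k}w_jw_k\,d^2(P_j,P_k). \tag{A.2}$$

For $j\ne k$, let $O$ be the multiset of observations other than $Y_j$ and $Y_k$. Write $O\oplus p$ for the law obtained by adjoining an independent draw from the density $p$. With $\phi_j=\phi(\cdot-x_j)$, we have $P_k=O\oplus\phi_j$ and $P_j=O\oplus\phi_k$. We compare both with $O\oplus\upsilon$, where $\upsilon$ is uniform on $[y,y+1/\ell]$.

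Divide the line into cells of length $1/\ell$, and let $n_j$ be the number of means in the cell of $x_j$. The infimum of $\phi(\cdot-x)$ over $x$ in this cell has integral at least $1/2$. Normalize it to a density $q$. Each observation from the cell can then be generated as a draw from $q$ with probability $1/2$, and from another density otherwise.

Condition on which members of $O$ from this cell are draws from $q$, say $r$ of them, and on the values of all other members of $O$. The multiset of $r$ draws from $q$ and one from $p$ has likelihood ratio $(r+1)^{-1}\sum_i(p/q)(t_i)$ with respect to $r+1$ draws from $q$. Its $\chi^2$ divergence is therefore at most $(r+1)^{-1}\int p^2/q$. The count $r$ is binomial with at least $n_j-2$ trials, so $E(r+1)^{-1}\le4/n_j$. Hence
$$d^2(O\oplus p,\ O\oplus q)\le\frac4{n_j}\int\frac{p^2}q.$$

We have $\int\phi_j^2/q\le C$. For near $j$ we also have $\int\upsilon^2/q\le C\ell/\phi(y-x_j)$. Thus, for near $j$,
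$$d^2(O\oplus\phi_j,\ O\oplus\upsilon)\le\frac{C\ell}{n_jw_j\lambda(y)}.$$
The sum of $1/n_j$ over near $j$ is at most $2\ell^2+2$. The triangle inequality and (A.2) now give $Ef^2\le C\ell^5/\lambda(y)$.

*Part B. The bound for $\hat s_I-s(y)$.*

Expansion in Legendre polynomials shows that $|k_r|\le\ell^C$. For complex $|z|\le1/\ell$ and near $j$, we have $|\phi(y-x_j+z)|\le C\phi(y-x_j)$. The other indices contribute negligibly, so $|\lambda(y+z)|\le C\lambda(y)$.

By Cauchy's estimates, the Taylor polynomial of $\lambda(y+\cdot)$ of degree $\lceil3\ell\rceil$ has error at most $C\lambda(y)n^{-2}$ on the support of $k_r$. Omitting observation $I$ changes the expected kernel sum by at most $\ell^C$. Given $I$, the variance of $\hat\lambda_{rI}$ is at most $\ell^C\lambda(y)$. Therefore
$$E\{\hat\lambda_{rI}-\lambda^{(r)}(y)\}^2\le\ell^C\lambda(y).$$
Finally, $|s(y)|$ exceeds $\ell$ by at most a negligible amount. Separating the cases $\hat\lambda_{0I}\ge\lambda(y)/2$ and $\hat\lambda_{0I}<\lambda(y)/2$ gives, up to a negligible term,
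$$|\hat s_I-s(y)|\le C\{|\hat\lambda_{1I}-\lambda'(y)|+\ell|\hat\lambda_{0I}-\lambda(y)|\}/\lambda(y).$$
This proves Part B and the theorem.

### A.2 Proof of Theorem 3

Let $\lambda(t)=\sum_j\phi(t-\xi_j)$, and let $\Pi_\lambda$ be the law of the Poisson process with intensity $\lambda$ on $[-L,L]$.

*Part A. For every event $A$, $P_\xi(A)^2\le e^{o(\ell)}\Pi_\lambda(A)$.*

We use the following result of Han and Niles-Weed (2024, Corollary 1.3). Let $\xi_1,\ldots,\xi_k$ lie in an interval of length 1. A uniformly random permutation of independent $N(\xi_j,1)$ variables has $\chi^2$ divergence at most an absolute constant from $k$ independent draws from $k^{-1}\sum_jN(\xi_j,1)$.

The multiset of these $k$ draws is a Poisson process conditioned on its total count, and that count has probability at least $1/(e\sqrt k)$. Apply these facts in each of the at most $2R+2$ unit cells that contain points of $\xi$. For each cell, the likelihood ratio with respect to the Poisson process has second moment at most $C\sqrt M$. Superposition and restriction to $[-L,L]$ cannot increase the product of these second moments. By (A.1), the product is $e^{O(Ru)}=e^{o(\ell)}$. The Cauchy–Schwarz inequality proves Part A.

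*Part B. A net for the intensities.*

Fix a small $\tau>0$ and put $\sigma^2=1-\tau^2$. Let $\kappa$ and $\phi_\tau$ be the centered normal densities with variances $\sigma^2$ and $\tau^2$. Let $z_1<\cdots<z_K$ be the multiples of $h=\tau\sigma/\sqrt u$ in $[-R',R']$, where $R'=R+3\sqrt u$. Then $K=O(R\sqrt u)$, so $K\log\ell=o(\ell)$.

As a function of $z$, the product $\kappa(t-z)\phi_\tau(z-\xi_j)$ equals $\phi(t-\xi_j)$ times a normal density. That density has variance $\tau^2\sigma^2$, and its mean is in $[-R,R]$ when $|t|\le L$. Poisson summation and the normal tail bound give
$$h\sum_k\kappa(t-z_k)\phi_\tau(z_k-\xi_j)=\phi(t-\xi_j)\{1+O(M^{-2})\},\qquad|t|\le L.$$
Put $v_k=M^{-2}+h\sum_j\phi_\tau(z_k-\xi_j)$, which lies in $[M^{-2},2M]$, and put $\lambda_v=\sum_kv_k\kappa(\cdot-z_k)$. It follows that $\int_{-L}^L(\lambda-\lambda_v)^2/\lambda_v\le1$.

Let $w_k$ be the power of 2 with $w_k\le v_k<2w_k$. There are at most $(Cu)^K=e^{o(\ell)}$ possible vectors $w$. For each of them define the matrix
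$$J_{jk}=w_jw_k\int_{-L}^L\frac{\kappa(t-z_j)\kappa(t-z_k)}{\lambda_w(t)}\,dt.$$
Choose a maximal subset of $[1,2]^K$ whose points are more than $2\sqrt K$ apart in the norm with matrix $\mathrm{Id}+J$. The balls of radius $\sqrt K$ in this norm about these points are disjoint, and they lie in one Euclidean ball of radius $2\sqrt K$. So there are at most $2^K\det(\mathrm{Id}+J)^{1/2}$ points.

Multiply each point by $w$ coordinatewise and form the corresponding intensity. Taking the union over $w$ gives a finite set $\mathcal N$. For every $\xi$, it contains a $\tilde\lambda$ with
$$\int_{-L}^L(\lambda-\tilde\lambda)^2/\tilde\lambda\le4+8K=o(\ell). \tag{A.3}$$

*Part C. Uniformly in $w$, $\log\det(\mathrm{Id}+J)\le2\Phi(u)/\sigma+o(\ell)$.*

The determinant is the sum of the $2^K$ principal minors of $J$. Consider one of order $r$, and relabel its lattice points as $z_1<\cdots<z_r$. By the integral form of the Cauchy–Binet formula, the minor equals
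$$\int_{-L<t_1<\cdots<t_r<L}\det[\kappa(t_i-z_j)]^2\prod_i\frac{w_i^2}{\lambda_w(t_i)}\,d\mathbf t.$$
Define
$$D(\mathbf t,\mathbf z)=\frac{\det[\kappa(t_i-z_j)]}{\prod_i\kappa(t_i-z_i)}=\frac{\det[e^{t_iz_j/\sigma^2}]}{\prod_ie^{t_iz_i/\sigma^2}}.$$
Because $\lambda_w(t_i)\ge w_i\kappa(t_i-z_i)$, the integrand is at most $(2M)^rD^2\prod_i\kappa(t_i-z_i)$. Hence the minor is at most $(2M)^r\sup D^2$.

By Karlin and McGregor (1959), $D(\mathbf t,\mathbf z)$ is the probability that independent Brownian bridges of duration $\sigma^2$, running from $z_i$ to $t_i$, never meet. This event is convex jointly in the endpoints and the centered bridges. Marginals of log-concave functions are log-concave (Prékopa 1973). Applying this at finitely many times and passing to the limit shows that $D$ is log-concave in $(\mathbf t,\mathbf z)$.

The function $D$ is also symmetric in its two arguments, and it is unchanged by $(\mathbf t,\mathbf z)\mapsto(\gamma\mathbf t,\mathbf z/\gamma)$ for $\gamma>0$. Take $\gamma=\sqrt{R'/L}$ and $\mathbf y=(\gamma\mathbf t+\mathbf z/\gamma)/(2\sigma)$. Symmetry and log-concavity give
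$$D(\mathbf t,\mathbf z)\le D(\sigma\mathbf y,\sigma\mathbf y)=\det[e^{-(y_i-y_j)^2/2}],\qquad|y_i|\le\Lambda:=\sqrt{LR'}/\sigma.$$
Let $\mu_1\ge\cdots\ge\mu_r$ be the eigenvalues of the last matrix. Each is at most $r$. If the matrix is entrywise within $\epsilon$ of a matrix of rank at most $k$, then $\mu_{k+1}\le r\epsilon$. We must bound $\sum_k\log(M\mu_k^2)$. Factors $(Cr)^{2r}\le e^{o(\ell)}$ may be ignored.

In case (a), truncating the series for $e^{y_iy_j}$ gives $\mu_{k+1}\le r(e\Lambda^2/k)^k$, where $\Lambda^2\le CL\sqrt u$. The indices $k\le u/b^2$ contribute $O(u^2/b^2)=o(\ell)$. For larger $k$, (A.1) gives $\log\{k/(e\Lambda^2)\}\ge(1-o(1))b$. The sum is therefore at most
$$\sum_{k\ge0}\{u-2(1-o(1))bk\}_++o(\ell)=\frac{u^2}{4b}+o(\ell)=2\Phi(u)+o(\ell).$$

In case (b), periodize $e^{-y^2/2}$ with period $P=2\Lambda+2\sqrt u\sim2L/\sigma$. This changes the entries by at most $3M^{-2}$. The Fourier coefficients of the periodized function are $(\sqrt{2\pi}/P)e^{-2\pi^2j^2/P^2}$. Keeping those with $|j|\le k$ gives
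$$\mu_{2k+2}\le r(e^{-2\pi^2k^2/P^2}+3M^{-2}).$$
The sum is therefore at most
$$2\int_0^\infty(u-4\pi^2k^2/P^2)_+\,dk+o(\ell)=\frac{2Pu^{3/2}}{3\pi}+o(\ell)=\frac{2\Phi(u)}\sigma+o(\ell).$$
This proves Part C.

By (A.1), we can choose $\tau$ so small that $|\mathcal N|\le n^{1-2c_0}$ for some $c_0>0$. Let $Q$ be the average of $\Pi_{\tilde\lambda}$ over $\mathcal N$. The event $A=\{dP_\xi/dQ>n^{1-c_0}\}$ has $Q(A)\le n^{c_0-1}$. Hence $\Pi_{\tilde\lambda}(A)\le n^{-c_0}$ for every $\tilde\lambda\in\mathcal N$.

The second moment of $d\Pi_\lambda/d\Pi_{\tilde\lambda}$ is the exponential of the integral in (A.3). So $\Pi_\lambda(A)\le n^{-c_0/2+o(1)}$, and Part A gives $P_\xi(A)\le n^{-c_0/4+o(1)}$. The theorem follows with $c=c_0/5$.

### A.3 Proof of Theorem 4

Put $u=a\psi$, $M=e^u$, and $T=\lfloor n/M\rfloor$. Fix small $\tau,\delta>0$, and put $\eta=M^{-1/2+\delta}$.

*Part A. A signature that identifies position.*

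Let $U$ be a centered stationary Gaussian process with spectral measure $e^{-\tau^2\nu^2}d\nu$. With $a_0=e^{-2\pi^2}/2$, put
$$\Gamma(y)=1+a_0\cos2\pi y+(U*\phi)(y)/\ell.$$
Divide $[-L,L]$ into $K$ equal bins of width $h=2L/K$, where $K=\lceil u/(2b)\rceil$ in case (a) and $K=\lceil2L\sqrt u/\pi\rceil$ in case (b). In both cases $h\to0$. Let $\mathbf m(y)$ be the vector of integrals of $\Gamma(y+\cdot)$ over the bins.

Consider the grid of multiples of $1/M$ in $\mathcal I=[2\ell,T-2\ell]$. It has at most $n$ points. Call a grid point $y$ *ambiguous* if some grid point $y'$ has $|y'-y|\ge1/10$ and $\|\mathbf m(y')-\mathbf m(y)\|_\infty\le4\eta$. We show that each grid point is ambiguous with probability at most $n^{-c}$.

For $d=|y'-y|\ge1/10$, the vector $\ell\{\mathbf m(y')-\mathbf m(y)\}$ is Gaussian with covariance $\Sigma_{jk}=\int e^{i\nu(j-k)h}\varpi(\nu)\,d\nu$, where
$$\varpi(\nu)=e^{-(1+\tau^2)\nu^2}\{2\sin(\nu h/2)/\nu\}^2\,4\sin^2(\nu d/2).$$
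Bounding its density by the maximum gives
$$P\{\|\mathbf m(y')-\mathbf m(y)\|_\infty\le4\eta\}\le(8\ell\eta)^K(\det\Sigma)^{-1/2}. \tag{A.4}$$
The Cauchy–Binet and Vandermonde formulas give
$$\det\Sigma=\frac1{K!}\int\prod_{j<k}|e^{i\nu_jh}-e^{i\nu_kh}|^2\prod_k\varpi(\nu_k)\,d\boldsymbol\nu.$$
Restrict the integral to $[-\Omega,\Omega]^K$, where $1\le\Omega\le\pi/h$, and apply Jensen's inequality. The average of $\log|\sin(\nu d/2)|$ over $[-\Omega,\Omega]$ is at least $-C$. With $\nu,\nu'$ independent and uniform on this interval, we obtain
$$\log\det\Sigma\ge K(K-1)E\log|e^{i\nu h}-e^{i\nu'h}|-(1+\tau^2)K\Omega^2/3-O(K\log\ell).$$

In case (a), take $\Omega=\sqrt K$, so that $\Omega h\to0$. The expectation is at least $\log(\Omega h)-C\ge-(1+o(1))b$. Minus the logarithm of the bound (A.4) is then at least
$$(\tfrac12-\delta)Ku-(\tfrac12+o(1))K^2b=(1-4\delta-o(1))\Phi(u).$$
In case (b), take $\Omega=\pi/h\sim\sqrt u$. The expectation is 0, and the corresponding lower bound is
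$$\{\tfrac12-\delta-\tfrac16(1+\tau^2)-o(1)\}Ku=(1-3\delta-\tfrac12\tau^2-o(1))\Phi(u).$$
Because $a>1$, (A.1) shows that (A.4) is at most $n^{-1-c}$ when $\delta$ and $\tau$ are small. A union bound over $y'$ proves the claim.

With probability tending to 1, $|U(x)|\le C\sqrt{\log(n+|x|)}$ for all $x$, by the usual bound on the supremum of a smooth Gaussian process over unit intervals. Fix a path that satisfies this bound and for which the fraction of ambiguous grid points is at most $2n^{-c}$.

*Part B. Distributions for which a local rule is nearly Bayes.*

Put $\omega=\log u$ and $\epsilon=c_1M^{-1/2}$, where $c_1$ is a small constant. Define
$$v(x)=e^{\omega^2/4}\phi(x)\sin(\omega x)1\{|x|\le\ell\},\qquad V=v*\phi.$$
Up to negligible errors, which also apply to the derivative, $V(y)=(4\pi)^{-1/2}e^{-y^2/4}\sin(\omega y/2)$.

Take signs $\theta_j=\pm1$ indexed by the integers $j\in[4\ell,T-4\ell]$. Let $G_\theta$ have density on $[0,T]$ proportional to
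$$\gamma_\theta(x)=1+\tfrac12\cos2\pi x+U(x)/\ell+\epsilon\sum_j\theta_jv(x-j).$$
The last two terms are uniformly $o(1)$, so $\gamma_\theta\ge1/4$. Because $v$ is odd, the normalizing constant $T'\sim T$ does not depend on $\theta$.

Let $\Gamma_\theta=(\gamma_\theta1_{[0,T]})*\phi$, so that $Y_1$ has density $\Gamma_\theta/T'$. The Bayes correction is $s_\theta=-\Gamma_\theta'/\Gamma_\theta$. Write $r_\theta$ for the Bayes risk. On $[\ell,T-\ell]$ we have $\Gamma_\theta=\Gamma+O(\epsilon)$. There we also have $\Gamma_\theta=1+a_0\cos2\pi y+o(1)$, and this relation may be differentiated twice. In particular, $s_\theta$ and $s_\theta'$ are bounded there.

We construct a local rule, depending on $\theta$, that estimates $Y_1$ from $W_1$. Put $m=(n-1)/T'\sim M$, and let $\mathbf B$ be the vector of bin counts of $W_1$. Let $\tilde y$ be a grid point that minimizes $\|\mathbf B/m-\mathbf m(\cdot)\|_\infty$.

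Condition on $Y_1=y\in\mathcal I$, and let $\bar y$ be a nearest grid point. The counts are binomial with means at most $CM$. By Bernstein's inequality, $\|\mathbf B/m-\mathbf m(\bar y)\|_\infty\le2\eta$ except with negligible probability. If $\bar y$ is not ambiguous, this implies $|\tilde y-y|\le1/8$.

To refine $\tilde y$, let $H=\sum e^{-2\pi it}$, summed over the points $t\in W_1$ with $|t|\le1$. Its conditional variance is at most $CM$, and its conditional mean is
$$\bar H(y)=m\int_{-1}^1\Gamma_\theta(y+t)e^{-2\pi it}\,dt.$$
Since $\bar H'(y)=m\{2\pi ia_0e^{2\pi iy}+o(1)\}$, we have $|\bar H(y')-\bar H(y)|\ge cM|y'-y|$ for $|y'-y|\le1/4$. Let $\hat y$ minimize $|H-\bar H(\cdot)|$ over $[\tilde y-1/8,\tilde y+1/8]$. When $|\tilde y-y|\le1/8$, it follows that $|\hat y-y|\le C|H-\bar H(y)|/M$.

Use the bounded correction $g(W_1)=s_\theta(\hat y)$. Its risk exceeds $r_\theta$ by $E\{s_\theta(\hat y)-s_\theta(Y_1)\}^2$. The event that $Y_1\notin\mathcal I$ or $|\tilde y-Y_1|>1/8$ has probability at most $n^{-c}$. Because $Es_\theta(Y_1)^4\le3$, that event contributes $o(1/M)$. Therefore, uniformly in $\theta$,
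$$R_L(G_\theta)\le r_\theta+C/M. \tag{A.5}$$

*Part C. No estimator learns the signs.*

Let $\theta$ and $\theta'$ differ only at $j$. Then $\Gamma_\theta-\Gamma_{\theta'}=\pm2\epsilon V(\cdot-j)$, and $\int V(y-j)^2/\Gamma_\theta(y)\,dy\le C$. To see the latter, use $\Gamma_\theta\ge1/2$ for $|y-j|\le3\ell$. Elsewhere use $|V(y-j)|\le4e^{\omega^2/4}\Gamma_\theta(y)$ and the fact that the integral of $|V(\cdot-j)|$ there is negligible.

The $\chi^2$ divergence for one observation is thus at most $C\epsilon^2/T\le Cc_1^2/n$. For small $c_1$, the two laws of $n-1$ observations are within $1/2$ in total variation.

On $|y-j|\le1/2$, we have $s_\theta-s_{\theta'}=\pm2\epsilon V'(y-j)/\Gamma_\theta+O(\epsilon)$. Because $\omega\to\infty$,
$$\int_{j-1/2}^{j+1/2}(s_\theta-s_{\theta'})^2\ge c\,\omega^2/M.$$

Write coordinate $i$ of an arbitrary estimator as $Y_i-\tilde s(Y_i)$, where the function $\tilde s$ depends on the other $n-1$ observations. Its risk exceeds $r_\theta$ by
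$$E_\theta\int(\tilde s-s_\theta)^2\,\frac{\Gamma_\theta}{T'}\ \ge\ \frac cT\sum_jE_\theta\int_{j-1/2}^{j+1/2}(\tilde s-s_\theta)^2.$$
For $\theta,\theta'$ as above, the sum of the two $j$th expectations is at least $\frac14\int_{j-1/2}^{j+1/2}(s_\theta-s_{\theta'})^2$. Averaging over $\theta$ and $i$ shows that the risk of every estimator exceeds $r_\theta$ by at least $c\,\omega^2/M$ for some $\theta$. With (A.5),
$$\rho_{EB}(n,L)\ge(c\,\omega^2-C)/M\ge1/M.$$

### A.4 Proof of Theorem 1

The three quantities in the theorem are in nondecreasing order, and Theorem 4 bounds the first from below. It remains to bound the regret of $\hat{\mathbf X}$ from above. Rounding $L$ up to an integer cannot increase $R_L$, and it changes $\psi$ by a factor $1+o(1)$. So assume that $L$ is an integer.

Fix $a<1$, and take $M$, $u$, and $R$ as in Theorem 3. Then $M\le M_0$. Let $g_L(W_I)=E(Z_I\mid W_I)$, which is the best local correction. Define
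$$A=\{y:\text{at most }M\text{ means lie within }\ell\text{ of }y\},$$
$$S=\{y:\text{at least }M\text{ means lie within }3\ell\text{ of }y\}.$$
Then $|S|\le6\ell n/M$. On the event $\max_j|Z_j|\le\ell$, the inequality $N_I<M$ implies $Y_I\in A$, and $N_I\ge M$ implies $Y_I\in S$. The complement of this event makes a negligible contribution to all expectations below.

*Part A. Some $g\in\mathcal G_L$ satisfies*
$$E[\{Z_I-g(W_I)\}^2;\,Y_I\in A]\le E[\{Z_I-g_L(W_I)\}^2;\,Y_I\in A]+\ell^C/M. \tag{A.6}$$

We may assume that $\alpha=P(Y_I\in A)>0$. Given $I$ and $Y_I=y\in A$, let $\xi$ consist of those numbers $x_j-y$, $j\ne I$, that lie in $[-R,R]$, rounded toward 0 to multiples of $M_0^{-5}$. Let $\zeta$ be $Z_I$, truncated to $[-\ell,\ell]$ and rounded in the same way.

The omitted means put a point in the window with probability at most $2Me^{-9u/2}+2ne^{-\ell^2/8}$. Rounding changes the law of the window by at most $MM_0^{-5}$ in total variation. So the conditional law of $W_I$ is within $1/M$ of $P_\xi$.

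Put $p=Ep_\xi$ and $q=E\zeta p_\xi$, where expectations involving $(\zeta,\xi)$ are conditional on $Y_I\in A$. For every $g$ with $|g|\le\ell$,
$$E[\{Z_I-g(W_I)\}^2;\,Y_I\in A]=\alpha E\zeta^2+\alpha\int(g^2p-2gq)\,d\mu+O(\ell^2/M). \tag{A.7}$$

Draw $n_0$ independent copies of $(\zeta,\xi)$, and let $\hat p$ and $\hat q$ be the sample averages corresponding to $p$ and $q$. We use the soft-covering argument of Han and Verdú (1993). Split each $p_\xi$ according to whether $dP_\xi/dQ\le n^{1-c}$. The variance bounds the error from the first part, and Theorem 3 bounds the error from the second. This gives
$$E\int|\hat p-p|\,d\mu\le\int\Big(\frac{n^{1-c}}{n_0}\,p\,\frac{dQ}{d\mu}\Big)^{1/2}d\mu+2n^{-c}\le\Big(\frac{n^{1-c}}{n_0}\Big)^{1/2}+2n^{-c}.$$
The right side is $o(1/M)$, because $n_0=n^{1-o(1)}$ and $M=n^{o(1)}$. The same bound, multiplied by $\ell$, holds for $\hat q-q$.

Fix a sample for which both errors are $O(\ell/M)$. The function $g=\hat q/\hat p$ has the form (1), and it minimizes $\int(g^2\hat p-2g\hat q)\,d\mu$. By (A.7), it is within $\ell^C/M$ of the best function bounded by $\ell$. Truncating $g_L$ to $[-\ell,\ell]$ increases its loss only negligibly, so (A.6) follows.

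*Part B. The candidate $(L,M,g)$ has risk at most $R_L(\mathbf x)+\ell^C/M$.*

The events $\{N_I<M\}$ and $\{Y_I\in A\}$ and the corrections $\hat s_I$, $g(W_I)$, and $g_L(W_I)$ are all functions of $Y_I$ and the multiset of the other observations. On each such event, $Z^*$ is at least as good as each such correction. By orthogonality and Theorem 2,
$$E\{(Z_I-\hat s_I)^2;\,N_I\ge M\}\le E\{(Z_I-Z^*)^2;\,N_I\ge M\}+\ell^C/M.$$
Replace $Z^*$ by $g(W_I)$ on $\{N_I\ge M,\ Y_I\in A\}$ and by $g_L(W_I)$ on $\{Y_I\notin A\}$. The risk of the candidate is then at most
$$E[\{Z_I-g(W_I)\}^2;\,Y_I\in A]+E[\{Z_I-g_L(W_I)\}^2;\,Y_I\notin A]+\ell^C/M.$$
Now apply (A.6).

*Part C. Selection costs at most $\ell^C/M_0$.*

All candidates agree at the observations with $N_i\ge M_0$. Hence the loss of $F$ is a term common to all candidates plus
$$\mathcal T(F)=\frac1n\sum_i(\bar F_i^2-2Z_i\bar F_i).$$
A change of variable gives $E\bar F_i(\mathbf Y+te_i)=E\{\bar F_i(\mathbf Y)e^{tZ_i-t^2/2}\}$. Since $|\bar F_i|\le\ell$, it follows that $|E\mathcal S(F)-E\mathcal T(F)|\le C\ell/M_0$. Truncating the factor $Z_i$ to $[-\ell,\ell]$ changes $\mathcal T$, uniformly in $F$, by an amount with negligible expectation. Make this truncation.

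Suppose that one observation $Y_j$ is changed, and let $t'\in\{0,t\}$. For $i\ne j$, the value $\bar F_i(\mathbf Y+t'e_i)$ can change only if two conditions hold. First, $Y_i+t'$ is within $2\ell$ of the old or the new $Y_j$. Second, fewer than $M_0$ observations other than $Y_i$ and $Y_j$ are within $2\ell$ of $Y_i+t'$.

An interval of length $\ell$ contains at most $M_0$ observations that satisfy the second condition. So $O(M_0)$ summands change, and $\mathcal S(F)$ and $\mathcal T(F)$ change by at most $C\ell^2M_0^2/n$. The bounded differences inequality (McDiarmid 1989) and the count of candidates in Section 2.2 give
$$E\max_F\{|\mathcal S(F)-E\mathcal S(F)|+|\mathcal T(F)-E\mathcal T(F)|\}\le C\ell^2M_0^2\Big(\frac{n_0M_0^2}n\Big)^{1/2}\le\frac{C\ell^2}{M_0}.$$
Because $\hat F$ minimizes $\mathcal S$, we conclude that $E\mathcal T(\hat F)\le\min_FE\mathcal T(F)+C\ell^2/M_0$.

Parts B and C show that, uniformly in $\mathbf x$,
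$$R(\mathbf x,\hat{\mathbf X})-R_L(\mathbf x)\le\ell^C/M=\exp\{-(a-o(1))\psi\}.$$
The estimator does not depend on $a$, and $a<1$ was arbitrary. This proves the theorem.
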